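# Safe Policy Optimization with Local Features: Minimax Rates Independent of the Size of the Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe exploration in deterministic MDPs whose reward and safety are generalized linear functions of features revealed by a local sensor. The guarantee of Wachi, Wei and Sui (2021) for this problem needs a well-conditioned design matrix, leaves an error that does not vanish, and grows with the size of the whole safe region. We give an algorithm that is safe at every step with high probability and reaches any accuracy $\varepsilon$ without an eigenvalue condition. When moves are reversible, it takes $\tilde O(d^2/\eta^2+d^2/\varepsilon^2+H(d+P/\varepsilon))$ suboptimal steps, however large the environment is. Here $d$ is the feature dimension, $\eta$ the accuracy to which safety is learned, $H$ the horizon, and $P$ the number of blind spots of the sensor within one horizon. We prove a matching lower bound. On grid worlds with field of view $\rho$, we show that the minimax travel time is $\tilde\Theta(\min\{H^2(d+1/\varepsilon),\,Hd+H^3/(\rho^2\varepsilon)\})$.

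## 1 Introduction

A robot in unfamiliar terrain must decide that a place is safe before going there. Its sensors describe the nearby places, but it has to learn what the readings mean, and it has to move to get new ones. Wachi, Wei and Sui [18] modeled this with generalized linear models (GLMs) over locally observed features. Their main theorem states that the algorithm SPO-LF is safe and $\epsilon_V$-optimal at all but $T^*$ steps, where

$$T^*=t^*+|\bar Z_0(S_0)|,\qquad \epsilon_V=V_{\max}\delta_g+\beta_r\sqrt{2Hd\log((t+H)/d)}.$$

Here $\bar Z_0(S_0)$ is the safely reachable region and $t^*$ is the time needed to learn the safety model.

This guarantee has several limits. The error $\epsilon_V$ does not decrease with time, and the horizon must exceed $T^*$. The smallest eigenvalue of the design matrix must grow linearly, which an agent confined to safe states may be unable to arrange. The bound grows with the map, although only states within $H$ moves affect the value. It also does not depend on the sensor range, although the experiments of [18] show that a wider view speeds up learning.

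We ask how many suboptimal steps are necessary, and how this number depends on the sensor.

### Related Work

**Safe exploration of MDPs.** Sui et al. [14] introduced the benchmark of the largest set that can be certified when safety is known to a given accuracy. Turchetta et al. [15] added reachability and returnability. Wachi and Sui [17] obtained near-optimal policies in a time that multiplies a statistical term by the size of the safe region and by the diameter. The recent bound of Murali et al. [9] for Lipschitz functions has the same product form.

Prajapat et al. [11] removed the number of states from the number of measurements, which is $\tilde O(d^2/\eta^2)$ for a linear kernel. Their time bound multiplies this by the duration of a trip across the safe region, and their kernel is known everywhere. Our travel time is additive and local, and it includes the cost of discovering the features.

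**Safe RL with function approximation.** Step-wise constraints have been studied under linear and generalized linear structure with unknown transitions [2, 12, 16]. These works use episodic resets and a known feature map, so they do not face the travel and sensing costs studied here.

**Origins of our tools.** We use the GLM estimation approach of [4] and the self-normalized inequality and determinant-doubling argument of [1]. Sampling only where the current design cannot predict comes from [13]. Staying in place to make travel additive appears in graph bandits [19]. Locality of finite-horizon planning underlies sparse sampling [7], and covering numbers replace state counts in [6]. Our lower bounds use the hypercube argument for linear bandits [3, 8] and blocked parallel routes, a standard device for the Canadian traveller problem [10].

### Our Contributions

We propose anchored safe policy optimization (ASPO). It surveys the surroundings of one state, the anchor, and moves the anchor only after verifying a gain in reward. Our results are as follows.

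1. ASPO is safe and $\varepsilon$-optimal for any prescribed $\varepsilon$ and any horizon, with no eigenvalue condition (Theorems 1 and 2). Under such a condition its benchmark includes that of [18] (Lemma 1).
2. In reversible MDPs, the number of suboptimal steps does not depend on the size or diameter of the environment. It is minimax optimal up to logarithms, jointly in $d,\eta,\varepsilon,H$ and $P$ (Corollary 1 and Theorem 3).
3. On grid worlds we determine the optimal travel time as a function of the field of view. In the worst case a wider view does not help until $\rho\approx\sqrt{H/(1+d\varepsilon)}$. The travel time then falls like $\rho^{-2}$, down to a floor of $Hd$ that no sensor removes.

## 2 Problem Formulation

The environment is a tuple $\mathcal M=\langle\mathcal S,\mathcal A,f,H,\gamma,r,g,\phi,\psi\rangle$. The sets $\mathcal S$ and $\mathcal A$ are finite, $f$ is a known deterministic transition function, $H$ is the horizon, and $\gamma\in(0,1]$. The reward $r$ and safety $g$ take values in $[0,1]$ and are unknown. A state is *safe* if $g(s)\ge h$, for a known threshold $h$.

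Write $\mathrm{succ}(s)=\{f(s,a):a\in\mathcal A\}$. A *walk* is a sequence of states, each a successor of the previous one. Its length is its number of moves.

**Observations.** Each state has a feature $\phi_s\in\mathbb R^d$ with $\|\phi_s\|\le1$. At time $t$ the agent observes noisy values of $r(s_t)$ and $g(s_t)$. It also *senses* the features of the states in a known set $\psi(s_t)\ni s_t$. Let $\Psi$ be the set of states sensed so far, and write $\psi(X)=\bigcup_{x\in X}\psi(x)$.

We call $\mathcal M$ *reversible* if every move can be undone in one step and $\mathrm{succ}(s)\subseteq\psi(s)$ for all $s$. A *grid world with field of view $\rho\ge1$* is a rectangle in $\mathbb Z^2$ with actions stay, up, right, down and left, and with $\psi(s)=\{s':\|s'-s\|_\infty\le\rho\}$.

**Goal.** The value of a walk $q_0,\dots,q_H$ is $\sum_{\tau=0}^H\gamma^\tau r(q_\tau)$. Let $V_{\max}=\sum_{\tau=0}^H\gamma^\tau$. Let $V_t^*$ be the largest value of a walk from $s_t$ inside the benchmark set $\mathcal R_t$ of Section 3. Step $t$ is *bad* if

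$$\sum_{\tau=0}^H\gamma^\tau r(s_{t+\tau})<V_t^*-\varepsilon V_{\max}.$$

An agent is *$T$-efficient* if, with probability at least $1-\delta$, it visits only safe states and has at most $T$ bad steps. This is the sample complexity of exploration [5], measured on the reward actually collected.

**Assumptions.** Let $\diamond$ stand for $r$ or $g$.

**Assumption 1.** We have $\diamond(s)=\mu_\diamond(\phi_s^\top\theta_\diamond^*)$. The parameter $\theta_\diamond^*$ lies in a known closed convex set $\Theta_\diamond\subseteq\{\theta:\|\theta\|\le B\}$. The known link satisfies $0<\xi\le\mu_\diamond'\le L$ on $[-B,B]$.

**Assumption 2.** The agent is given a closed walk from $s_0$ of length $T_0\ge0$ whose set of states $S_0$ is safe. Every state has a stay action.

**Assumption 3.** Given the past, each observation noise has mean zero and is $\sigma$-sub-Gaussian.

The set $S_0$ may be a single state. Compared with [18], we drop the eigenvalue condition, the condition $H>T^*$ and the bound on $\mu''$. We add the norm bound, the walk through $S_0$ and the stay action. Both experiments in [18] have a stay action, and Remark 2 treats its absence.

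## 3 Preliminary: Defining the Learnable Safe Space

We first recall the benchmark of [18]. Let $Y_\epsilon(X)=X\cup\{s\in\psi(X):g(s)\ge h+\epsilon\}$. Let $Z_\epsilon(X)$ consist of the states that can be reached from $X$, and from which $X$ can be reached, inside $Y_\epsilon(X)$. (We keep both walks inside $Y_\epsilon(X)$, as the discussion in [18] intends.) Iterating from $S_0$ gives $\bar Z_\epsilon(S_0)$. Put $N=|\bar Z_0(S_0)|$.

Without an eigenvalue condition this benchmark is unattainable. A state can have a large margin because of a coordinate of $\theta_g^*$ that no accessible state reveals; Appendix D.2 gives an example. Following [14], we therefore ask what can be deduced from accurate measurements. With $g_\theta(s)=\mu_g(\phi_s^\top\theta)$, define the states *certifiable from $X$* by

$$C_\eta(X)=\{s:\ g_\theta(s)\ge h\text{ for all }\theta\in\Theta_g\text{ with }|g_\theta-g|\le\eta\text{ on }X\}.$$

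A *scope* is a length $D\le\infty$ together with a map $\chi$ satisfying $s\in\chi(s)\subseteq\psi(s)$. Call a set $X\ni c$ *closed for $(c,U)$* if it contains every closed walk through $c$ of length at most $D$ that lies in

$$X\cup S_0\cup\bigl(\chi(X)\cap C_\eta(X\cup U)\bigr).\tag{1}$$

The set (1) increases with $X$, so an intersection of closed sets is closed. Let $U_t=S_0\cup\{s_0,\dots,s_t\}$. The benchmark $\mathcal R_t$ is the smallest set closed for $(s_t,U_t)$.

Two scopes matter most. The *global scope* has $D=\infty$ and $\chi=\psi$. The *local scope*, for reversible MDPs, has $D=2H$ and $\chi=\mathrm{succ}$. The next lemma relates them to the benchmark of [18].

**Lemma 1.** Consider the following conditions.

- **(E)** Some distribution on $S_0$ has $\mathbb E[\phi\phi^\top]\succeq\lambda_0I$ with $\lambda_0>0$, and $\eta\le\epsilon\xi\sqrt{\lambda_0}/L$.
- **(S)** Features of adjacent states differ by at most $\epsilon/(4LB)$ in norm, and $\eta\le\epsilon/2$.

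In the global scope, (E) implies $\bar Z_\epsilon(S_0)\subseteq\mathcal R_0$. In the local scope, either condition implies that $\mathcal R_t$ contains every walk of length $H$ from $s_t$ whose later states lie in $S_0\cup\{g\ge h+\epsilon\}$. In particular, $V_t^*$ is then at least the best value attainable inside $\bar Z_\epsilon(S_0)$.

Finally, we define two local measures of size. Let $\mathcal B(c)$ be the set of states on closed walks through $c$ of length at most $D$, safe or not.

- The *local volume* is $v=\max_c|\mathcal B(c)\cap\bar Z_0(S_0)|$.
- The *blind-spot number* $P$ is the greatest length of a sequence $x_1,x_2,\dots$ in a single set $\mathcal B(c)\cap\bar Z_0(S_0)$ such that $\chi(x_j)\not\subseteq\bigcup_{i<j}\psi(x_i)$ for every $j$.

We always have $P\le v\le N$. If the sensor shows everything, then $P=1$.

## 4 ASPO Algorithm

Algorithm 1 gives the procedure, and the subsections below define its terms. Proofs of the lemmas are in Appendices A and B.

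> **Algorithm 1 (ASPO)**
>
> *At all times:* if the current state is not covered, make it a key and update the estimates.
>
> 1. Follow the given walk through $S_0$. Set the anchor to $c\leftarrow s_0$.
> 2. Move inside the region $G$ of $c$ until $G$ has no open state.
> 3. Let $x$ maximize $\hat r$ over $G$.
> 4. If $\hat r(x)>\hat r(c)+\varepsilon/2$, walk to $x$ inside $G$, set $c\leftarrow x$, and go to line 2.
> 5. Otherwise walk to $c$ inside $G$ and stay there forever.

Lines 4 and 5 use shortest walks. The parameters are

$$\alpha=\frac{\min\{\eta/2,\varepsilon/8\}}{L},\qquad\lambda=\min\Bigl\{1,\frac{\alpha^2}{16B^2}\Bigr\},\qquad K=\Bigl\lceil2d\log_2\frac2\lambda\Bigr\rceil,$$

$$n=1+\Bigl\lceil\frac{4\sigma^2}{\xi^2\alpha^2}\Bigl(d\log\Bigl(1+\frac K{d\lambda}\Bigr)+2\log\frac2\delta\Bigr)\Bigr\rceil.$$

### 4.1 Confidence Sets

The agent estimates its models from a few states, called *keys*. Let $W=\lambda I+\sum_{x\text{ key}}\phi_x\phi_x^\top$. A state $s$ is *covered* if $\|\phi_s\|_{W^{-1}}\le1$.

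To make a state a key, the agent stays there for $n$ steps and records the observations. It then computes

$$\hat\theta_\diamond\in\arg\min_{\theta\in\Theta_\diamond}\sum_{t\text{ recorded}}\bigl(F_\diamond(\phi_{s_t}^\top\theta)-y_t^\diamond\phi_{s_t}^\top\theta\bigr),$$

where $F_\diamond'=\mu_\diamond$ and $y_t^\diamond$ is the observed value. The reward estimate is $\hat r(s)=\mu_r(\phi_s^\top\hat\theta_r)$.

**Lemma 2.** There are at most $K$ keys. Each key is covered, and covered states remain covered. With probability at least $1-\delta$, initially and after every update,

$$\|\hat\theta_r-\theta_r^*\|_W\le\alpha\quad\text{and}\quad\|\hat\theta_g-\theta_g^*\|_W\le\alpha.\tag{2}$$

### 4.2 Prediction of Safe Space

Let $\mathcal E$ be the intersection of $\Theta_g$ with all ellipsoids $\{\theta:\|\theta-\hat\theta_g\|_W\le\alpha\}$ formed so far. The *certified set* is

$$A=S_0\cup\{s\in\Psi:\ g_\theta(s)\ge h\text{ for all }\theta\in\mathcal E\}.$$

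It never shrinks. A state $x$ is *open* if it is not covered or if $\chi(x)\not\subseteq\Psi$. Line 2 can be carried out by either of two rules.

**Trip rule.** The region $G$ consists of the states on closed walks through $c$ in $A$ of length at most $D$. The agent picks an open state of $G$ and takes a shortest walk to it inside $G$. It completes the trip even if the target stops being open on the way. Completing trips spreads the targets out, and this is how a wide sensor saves time.

**Sweep rule** (for reversible MDPs with $\chi=\mathrm{succ}$). The region $G$ is the connected component of $c$ in $A\cap\mathcal B(c)$. The agent traverses $G$ depth-first, and restarts from its current state whenever it adds a key.

Under either rule, $G$ is strongly connected and contains every closed walk through $c$ in $A$ of length at most $D$.

**Lemma 3.** Assume (2). Every state of $A$ is safe, every region lies in $\bar Z_0(S_0)$, and $|\hat r-r|\le\varepsilon/8$ on covered states. If $G$ has no open state, then $G$ is closed for $(c,U)$ for every set $U$ of covered states.

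### 4.3 Policy Optimization with an Anchor

A planner that is optimistic about unsensed states has a reason to keep moving whenever such states are nearby. In a large map this can continue for a long time. ASPO instead explores only around the anchor, and pays for each new region with a verified increase in reward. Since the reward is bounded, few regions are explored.

Let $J=2$ if $D=\infty$, and $J=1+\lfloor4/\varepsilon\rfloor$ otherwise.

**Lemma 4.** Assume (2). Each new anchor has reward more than $\varepsilon/4$ above the previous one, and there are at most $J$ anchors. After line 1, the number of moves made before the agent settles, excluding the stays at keys, is at most

$$T_{\rm move}=\begin{cases}\min\{2D,N\}\,\bigl(K+J(P+1)\bigr)&\text{under the trip rule},\\[2pt]3v\,(K+J)&\text{under the sweep rule}.\end{cases}$$

## 5 Theoretical Analysis

We state the guarantees on safety and near-optimality first, and then the lower bounds. Assumptions 1–3 hold throughout, and $\eta,\varepsilon,\delta\in(0,1)$.

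**Theorem 1 (Safety).** With probability at least $1-\delta$, ASPO satisfies $g(s_t)\ge h$ for all $t\ge0$.

**Theorem 2 (Near-optimality).** Let $T^*=T_0+Kn+T_{\rm move}$. With probability at least $1-\delta$, ASPO is always safe and settles by time $T^*$ at a state $s_\infty$ with

$$r(s_\infty)\ge r(x)-\varepsilon\qquad\text{for all }t\ge T^*\text{ and }x\in\mathcal R_t\cup\mathcal R_0.$$

Hence its policy satisfies $V^{\pi_t}(s_t)\ge V_t^*-\varepsilon V_{\max}$ for all $t\ge T^*$, and ASPO is $T^*$-efficient.

Both proofs are in Appendix C. The final region contains the benchmark by Lemma 3, and no state in it is much better than the anchor.

Below, $\tilde O$ hides logarithms of $d,B,1/\eta,1/\varepsilon,1/\delta$, and treats $L,\xi,\sigma$ as constants. It hides no dependence on $|\mathcal S|$.

**Corollary 1.** In a reversible MDP with the local scope, the trip rule gives

$$T^*=T_0+\tilde O\Bigl(\frac{d^2}{\eta^2}+\frac{d^2}{\varepsilon^2}+H\Bigl(d+\frac P\varepsilon\Bigr)\Bigr).\tag{3}$$

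On a grid world with $\rho\le H$, the better of the two rules gives

$$T_{\rm move}=\tilde O\Bigl(\min\Bigl\{H^2\Bigl(d+\frac1\varepsilon\Bigr),\ Hd+\frac{H^3}{\rho^2\varepsilon}\Bigr\}\Bigr).\tag{4}$$

In the global scope, $T_{\rm move}=\tilde O(N(d+P))$ for every MDP, and $T_{\rm move}=\tilde O(Nd)$ for reversible ones.

The next theorem shows that (3) and (4) are optimal up to logarithms.

**Theorem 3 (Lower bounds).** There are absolute constants $c_0,C_0>0$ with the following property. Let $d,H\ge C_0$, $\gamma^H\ge1/2$, $\eta,\varepsilon\le1/32$ and $\delta\le1/10$. Take identity links, $B=2\sqrt d$, $S_0=\{s_0\}$ and the local scope.

**(a)** Let $P\ge C_0$ and $\sigma=1$. If an agent is $T$-efficient on all reversible MDPs with blind-spot number at most $P$, then

$$T\ge c_0\Bigl(\frac{d^2}{\eta^2}+\frac{d^2}{\varepsilon^2}+H\Bigl(d+\frac P\varepsilon\Bigr)\Bigr).$$

**(b)** Let $d\le H$ and $1\le\rho\le c_0H$. If an agent is $T$-efficient on all noiseless grid worlds with field of view $\rho$, then

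$$T\ge c_0\min\Bigl\{H^2\Bigl(d+\frac1\varepsilon\Bigr),\ Hd+\frac{H^3}{\rho^2\varepsilon}\Bigr\}.$$

The proof is in Appendix D. The hard instance for travel is a chain of about $1/\varepsilon$ rooms with increasing reward. Each room has many branches, and only one leads onward. The branches contain locks that can be passed safely only after one more coordinate of $\theta_g^*$ is learned. The state revealing that coordinate is itself hidden, so the room must be searched again for each coordinate.

**Remark 1 (A well-conditioned start).** Suppose the given walk has $\sum_{t=1}^{T_0}\phi_{s_t}\phi_{s_t}^\top\succeq I$. Make each of its steps a key, take $\eta=\epsilon$, and replace $K$ by $T_0$ in the definition of $n$. The proof of (2) is unchanged. All states are then covered, so no further key is added and every sensed state with $g\ge h+\epsilon$ is certified.

In a reversible MDP, the sweep rule with $D=\infty$ then competes with $\bar Z_\epsilon(S_0)$ after $\tilde O(dT_0/\min\{\epsilon,\varepsilon\}^2)+6N$ steps. This is the additive form of [18], now with arbitrary accuracy.

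The time $t^*$ in [18] is stated with a $1/\epsilon$ dependence. Its proof bounds $\|\phi\|_{W^{-1}}$ by $\lambda_{\max}(W^{-1})$, where the square root is needed, and restoring the root gives $1/\epsilon^2$. Our extra factor $d$ makes the confidence bound hold at all states at once.

**Remark 2 (No stay action).** In the global scope with $T_0\ge1$, the stay action can be dropped. The agent collects each sample at a key by one lap of a cycle in $G$, and adds no other key during the laps. This multiplies $Kn$ by at most $N$, or by $2$ in a reversible MDP. By Lemma 3, the first completed region contains $\mathcal R_0$ and has $|\hat r-r|\le\varepsilon/8$. From any of its states, the best walk in it for $\hat r$ therefore has value within $\varepsilon V_{\max}$ of the best walk in it for $r$.

## 6 Conclusion

Safe policy optimization with local features has a statistical cost and a travel cost, and the two add. In reversible environments neither depends on the size of the map, and we determined both up to logarithms. We also determined how the field of view affects travel on grid worlds.

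Some questions remain. Our statistical lower bounds use many actions per state, so on grids we have shown optimality of the travel term only. We give no separate lower bound for irreversible dynamics. The final state is near-optimal for the chosen scope, and a better state may lie beyond it. Our results are theoretical, and we have not tested ASPO experimentally.

# Appendices

## A. Lemmas on the Safe Space

We use the following property of the local scope.

**(★)** Let $q_0=s_t,q_1,\dots,q_k$ be a walk with $k\le H$. Suppose each $q_j$ with $j\ge1$ lies in $S_0$ or in $C_\eta(\mathcal R_t\cup U_t\cup\{q_0,\dots,q_{j-1}\})$. Then the walk lies in $\mathcal R_t$.

Indeed, suppose $q_0,\dots,q_{j-1}\in\mathcal R_t$. The walk to $q_j$ and back has length at most $2H$ and lies in the set (1) for $X=\mathcal R_t$. Hence $q_j\in\mathcal R_t$.

### A.1. Proof of Lemma 1

Assume (E), and let $\theta\in\Theta_g$ satisfy $|g_\theta-g|\le\eta$ on $S_0$. Then

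$$\lambda_0\|\theta-\theta_g^*\|^2\le\mathbb E\bigl[(\phi^\top(\theta-\theta_g^*))^2\bigr]\le\eta^2/\xi^2.$$

So $|g_\theta-g|\le\epsilon$ everywhere, and $C_\eta(S_0)$ contains all states with $g\ge h+\epsilon$. The local claim follows from (★).

In the global scope, the given walk shows that $S_0\subseteq\mathcal R_0$. Suppose $X\subseteq\mathcal R_0$ is strongly connected and contains $s_0$. Then $Y_\epsilon(X)$ lies in the set (1) for $\mathcal R_0$. Each state of $Z_\epsilon(X)$ lies on a closed walk through $s_0$ in $Y_\epsilon(X)$. So $Z_\epsilon(X)$ is again a strongly connected subset of $\mathcal R_0$, and induction gives $\bar Z_\epsilon(S_0)\subseteq\mathcal R_0$.

Now assume (S). Let $s'$ be adjacent to $s$ with $g(s')\ge h+\epsilon$, and let $\theta\in\Theta_g$ satisfy $|g_\theta(s)-g(s)|\le\eta$. Then

$$g_\theta(s')\ge g_\theta(s)-\epsilon/4\ge g(s)-3\epsilon/4\ge g(s')-\epsilon\ge h.$$

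So $s'\in C_\eta(\{s\})$, and (★) applies. ∎

## B. Lemmas on the Algorithm

### B.1. Proof of Lemma 2

Adding a key with $w^2=\|\phi\|_{W^{-1}}^2>1$ multiplies $\det W$ by $1+w^2>2$. It changes $\|\phi\|_{W^{-1}}^2$ to $w^2/(1+w^2)<1$. Since $W$ only increases, covered states remain covered.

After $k\ge1$ keys, the trace bound on the determinant gives

$$2^k<\det(W/\lambda)\le(1+k/(d\lambda))^d.$$

If $x=k/d\ge2\log_2(2/\lambda)$, then $2^x=2^{x/2}\,2^{x/2}\ge\frac2\lambda\cdot\frac{1+x}2\ge1+x/\lambda$, a contradiction. So $k\le K$.

We use Theorem 1 of [1]. It states that for predictable vectors $X_t$, conditionally $\sigma$-sub-Gaussian noises $\zeta_t$ and $V_0\succ0$, with probability at least $1-\delta'$ and for all $t$,

$$\Bigl\|\sum_{i\le t}\zeta_iX_i\Bigr\|_{V_t^{-1}}^2\le\sigma^2\Bigl(\log\frac{\det V_t}{\det V_0}+2\log\frac1{\delta'}\Bigr),\qquad V_t=V_0+\sum_{i\le t}X_iX_i^\top.$$

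Apply it to each of the two noise sequences with $\delta'=\delta/2$ and $V_0=n\lambda I$. Take $X_t=\phi_{s_t}$ at recorded steps and $X_t=0$ otherwise. After each update $V_t=nW$. By the choice of $n$, the sum $M=\sum_i\zeta_iX_i$ then satisfies $\|M\|_{W^{-1}}\le n\xi\alpha/2$.

Let $e=\hat\theta_\diamond-\theta_\diamond^*$. First-order optimality over the convex set $\Theta_\diamond$ gives

$$\sum_{t\text{ recorded}}\bigl(\mu_\diamond(\phi_{s_t}^\top\hat\theta_\diamond)-y_t^\diamond\bigr)\phi_{s_t}^\top e\le0.$$

Since $\mu_\diamond'\ge\xi$, this implies $n\xi(\|e\|_W^2-\lambda\|e\|^2)\le M^\top e$. Also $\lambda\|e\|^2\le2B\sqrt\lambda\,\|e\|_W$. Therefore

$$\|e\|_W\le\frac{\|M\|_{W^{-1}}}{n\xi}+2B\sqrt\lambda\le\alpha.\qquad∎$$

### B.2. Proof of Lemma 3

By (2), $\theta_g^*\in\mathcal E$, so all states of $A$ are safe.

Write $\bar Z=\bar Z_0(S_0)$, and suppose all states visited so far lie in $\bar Z$. Then $A\subseteq Y_0(\bar Z)$. The region is a strongly connected subset of $A$ containing the anchor, so it lies in $Z_0(\bar Z)=\bar Z$. The next state lies in $S_0$ or in the region. By induction, every region lies in $\bar Z$.

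For a covered state $x$ and any $\theta\in\mathcal E$, Cauchy–Schwarz gives

$$|\hat r(x)-r(x)|\le L\alpha\le\varepsilon/8,\qquad|g_\theta(x)-g(x)|\le2L\alpha\le\eta.$$

Suppose $G$ has no open state and $U$ is covered. The second inequality gives $\Psi\cap C_\eta(G\cup U)\subseteq A$. Since $\chi(G)\subseteq\Psi$, the set (1) for $X=G$ lies in $A$. Every closed walk through $c$ in $A$ of length at most $D$ lies in $G$, so $G$ is closed for $(c,U)$. ∎

### B.3. Proof of Lemma 4

At line 4 both $x$ and $c$ are covered, so $r(x)>r(c)+\varepsilon/2-\varepsilon/4$. Since $r\in[0,1]$, there are at most $1+\lfloor4/\varepsilon\rfloor$ anchors.

Suppose $D=\infty$. Then $G$ is the strongly connected component of $c$ in $A$, and the walk in line 4 adds no key. Under the sweep rule, or when $\chi=\psi$, this walk leaves $G$ unchanged, because $\chi(G)$ is already sensed. For any other $\chi$ we adopt the convention that features sensed after the first completion of line 2 are ignored. The second anchor then has the same region and estimates, and the algorithm stops there.

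*Trip rule.* Any two states of $G$ are joined inside $G$ by a walk through $c$ of length at most $2D$. Also $|G|\le N$. So each trip has length at most $\min\{2D,N\}$. There are three kinds of trips.

- If the target is uncovered when chosen, a key is added during the trip or at its end. There are at most $K$ such trips in total.
- The other targets $x_1,x_2,\dots$ for a fixed anchor lie in $\mathcal B(c)\cap\bar Z_0(S_0)$. When $x_j$ is chosen, $\chi(x_j)\not\subseteq\Psi$, and $\Psi$ contains $\psi(x_i)$ for all $i<j$. So there are at most $P$ such trips per anchor.
- Each anchor has one trip in line 4 or 5.

*Sweep rule.* Between two keys, $\mathcal E$ is fixed. When the agent visits a state, it senses all neighbors, and their membership in $A$ cannot change before the next key. Each traversal is therefore an ordinary depth-first search, and it takes at most $2v$ moves.

A traversal that finishes without adding a key has visited all of $G$, so no open state remains. Thus there are at most $K+J$ traversals. Lines 4 and 5 add at most $v$ moves per anchor. ∎

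## C. Main Theorems

### C.1. Proof of Theorem 1

The event (2) has probability at least $1-\delta$. The agent visits only states of $A$, which are safe on this event by Lemma 3. ∎

### C.2. Proof of Theorem 2

Assume (2). Line 1 takes $T_0$ moves, the stays at keys take at most $Kn$ steps, and Lemma 4 bounds the rest. So the agent settles at its last anchor $s_\infty$ by time $T^*$.

Let $t\ge T^*$, and let $G$ be the region at the last execution of line 3. At that moment all visited states are covered, and all later states lie in $G$. So $U_t$ is covered, and Lemma 3 gives $\mathcal R_t\subseteq G$. For $x\in G$, the stopping test gives

$$r(x)\le\hat r(x)+\varepsilon/8\le\hat r(s_\infty)+5\varepsilon/8\le r(s_\infty)+3\varepsilon/4.$$

Likewise, the completed region of the first anchor contains $\mathcal R_0$, because $U_0=S_0$ is covered. If the first anchor is also the last, the display applies to $\mathcal R_0$. Otherwise the second anchor has reward within $\varepsilon/4$ of the maximum over that region, and later anchors have larger reward.

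For $t\ge T^*$ the agent collects $r(s_\infty)V_{\max}$, whereas $V_t^*\le V_{\max}\max_{x\in\mathcal R_t}r(x)$. So step $t$ is not bad. ∎

### C.3. Proof of Corollary 1

We have $K=\tilde O(d)$ and $n=\tilde O(d/\min\{\eta,\varepsilon\}^2)$, which gives (3).

On a grid, $\mathcal B(c)$ lies in a square of side $2H+1$, so $v\le(2H+1)^2$. If $\|x-x'\|_\infty\le\rho-1$, then $\mathrm{succ}(x)\subseteq\psi(x')$. A sequence in the definition of $P$ therefore has at most one term in each $\rho\times\rho$ tile. Hence $P\le9H^2/\rho^2$, which gives (4).

For the global scope, use $J=2$ and $v\le N$. In a reversible MDP with $D=\infty$, a set closed for $\chi=\mathrm{succ}$ is also closed for $\chi=\psi$, by induction along the walk as in (★). So the sweep rule applies. ∎

## D. Lower Bounds

Throughout, $h=1/4$. We write features of norm at most $2$ and parameters of norm at most $\sqrt d$. Halving the former and doubling the latter gives the required normalization. The symbol $\gtrsim$ hides absolute constants.

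In each family of instances, everything given to the agent in advance is the same. We draw an instance at random and fix a $T$-efficient agent, which may be randomized. A run *succeeds* if it is safe and has at most $T$ bad steps.

### D.1. Statistical terms

**Lemma 5.** Under the hypotheses of Theorem 3(a), $T+H\gtrsim d^2/\min\{\eta,\varepsilon\}^2$.

*Proof.* We use complete graphs with $\psi\equiv\mathcal S$, so the blind-spot number is $1$. The noises are independent standard Gaussians. Let $k=d-2$, and let $\omega$ be uniform on $\{\pm1\}^k$. Put

$$\theta_\omega=(1,0,\Delta\omega/\sqrt k),\qquad n_0=\lfloor k^2/(400\Delta^2)\rfloor.$$

For each $x\in\{\pm1\}^k$ there is a *probe* state with feature $(1/2,0,x/\sqrt k)$. The agent starts at a probe.

In both families below, flipping one coordinate of $\omega$ changes one observed mean per step by $2\Delta/k$. The Kullback–Leibler divergence over $n_0$ steps is therefore at most $2n_0\Delta^2/k^2$. By Pinsker's inequality, the total variation distance is at most $1/20$.

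Hence any $\hat x\in[-1,1]^k$ computed from $s_0,\dots,s_{n_0}$ satisfies $\mathbb E[\hat x_i\omega_i]\le1/20$ for each $i$. Markov's inequality for $1+\langle\hat x,\omega\rangle/k$ gives

$$\Pr\bigl(\langle\hat x,\omega\rangle\ge3k/4\bigr)\le3/5.\tag{5}$$

*Reward.* Use only the probes. Set $\Delta=8\varepsilon$, $\theta_r^*=\theta_\omega$ and $\Theta_g=\{(1,0,0)\}$, and let $\Theta_r$ be the convex hull of the $\theta_\omega$. All states are certifiable.

Let $\hat x$ be the discount-weighted average of the labels of $s_{t+1},\dots,s_{t+H}$. The loss at step $t$ is $\Delta(V_{\max}-1)(1-\langle\hat x,\omega\rangle/k)$. Since $V_{\max}\ge2$, the step is bad unless $\langle\hat x,\omega\rangle\ge3k/4$.

By (5), each step $t<n_0-H$ is bad with probability at least $2/5$. If $n_0>H$, then $\frac25(n_0-H)\le T+\delta(n_0-H)$. In all cases $T\ge0.3(n_0-H)$.

*Safety.* Set $\Delta=4\eta$, $\theta_g^*=\theta_\omega$ and $\Theta_r=\{(0,1,0)\}$, and let $\Theta_g$ be the convex hull of the $\theta_\omega$. For each $x$, add a *gate* state with feature $(1/4-3\Delta/4,\,1,\,x/\sqrt k)$.

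Probes have reward $0$ and are safe for all parameters in $\Theta_g$. Gates have reward $1$, and gate $x$ is safe exactly when $\langle x,\omega\rangle\ge3k/4$. Gate $\omega$ has margin $\eta$, and its safety value differs from that of probe $\omega$ by a known constant. So it belongs to every $\mathcal R_t$.

Apply (5) to the label of the first gate entered by time $n_0$, taking $\hat x=0$ if there is none. With probability at least $2/5-\delta>0$, the run succeeds and enters no gate by time $n_0$. Its first $n_0-H$ steps are bad, so $T\ge n_0-H$. ∎

### D.2. Mazes

A *maze* has hubs $0,\dots,Q$, which are connected sets of states, and rooms $0,\dots,Q-1$. Room $i$ consists of $b$ separate branches from hub $i$ to hub $i+1$. Each branch begins with an *approach*, which is a corridor of at least $\ell$ states. It then passes, along a corridor, through

$$\text{slot }1,\ \text{lock }1,\ \text{slot }2,\ \dots,\ \text{lock }m-1,\ \text{slot }m.$$

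A slot is a single state. A lock is a pair of parallel states, its *doors*, one of which must be crossed. All states outside the hubs and branches are *walls*.

For each $(i,j)$, slot $j$ is *marked* in exactly one branch of room $i$. For $j<m$, the marked slot is called *clue* $(i,j)$. The marked slot $m$ is the *exit*, and the unmarked slots $m$ are walls.

*Zone* $i$ consists of hub $i$, the parts of room $i$ before slot $m$, and the non-wall parts of room $i-1$ from slot $m$ onward.

Let $\Delta=5\varepsilon$, and suppose $Q\Delta\le1$ and $d\ge2+Q(m-1)$. Using orthonormal vectors $e_g$, $e_r$ and $e_{ij}$ for $j<m$, assign features as follows.

| State | Feature |
|---|---|
| wall | $0$ |
| clue $(i,j)$ | $e_g+e_{ij}+i\Delta e_r$ |
| the two doors of each lock $j$ in room $i$ | $\frac12e_g\pm e_{ij}+i\Delta e_r$ |
| any other state of zone $i$ | $e_g+i\Delta e_r$ |

Let $\Theta_r=\{e_r\}$ and $\theta_g^*=\frac12e_g+\frac14\sum_{i,j}\omega_{ij}e_{ij}$, with independent uniform signs $\omega_{ij}$. Let $\Theta_g$ be the convex hull of the possible values of $\theta_g^*$.

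Zone $i$ then has reward $i\Delta$, and walls are unsafe. Exactly one door of each lock is safe, and it is certifiable from its clue because $\eta\le1/4$. All other states are safe for every parameter in $\Theta_g$.

We use two geometric conditions.

- **(M1)** For each $i<Q$, hub $i$ has a root from which every state of zone $i$, and every slot of room $i$, can be reached in at most $H/4$ moves. The route runs through the hub and one branch, and the bound holds whichever doors are used.
- **(M2)** Among non-wall states, slot $j$ of a branch is sensed only from that branch, beyond its approach and, if $j>1$, beyond lock $j-1$.

The agent *gambles* if it enters a door before visiting the corresponding clue. A run is *regular* if it succeeds and never gambles.

**Lemma 6.** Assume (M1). A run is regular with probability at least $1-3\delta$. A regular run reaches zone $Q$. For each $i<Q$, all but $H$ of the steps it spends in zone $i$ before first entering zone $i+1$ are bad.

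*Proof.* The sign $\omega_{ij}$ affects observations only at clue $(i,j)$ and at the corresponding doors. So the event that the first gamble occurs at a given time and door is independent of that door's sign. The first gamble is therefore unsafe with probability $1/2$, and the agent gambles with probability at most $2\delta$.

Consider a regular run with $s_t$ in zone $i<Q$. The clues for all locks between $s_t$ and the root have been visited. Apply (★) to the walks from $s_t$ through the root to clue $(i,1)$, then to clue $(i,2)$, and so on. This shows that $\mathcal R_t$ contains a walk of length at most $H/2$ from $s_t$ to the exit, running through zone $i$.

Since $\gamma^H\ge1/2$, following this walk and staying at the exit gives

$$V_t^*\ge(i\Delta+\Delta/4)V_{\max}>(i\Delta+\varepsilon)V_{\max}.$$

So step $t$ is bad unless a higher zone is visited within $H$ steps. This proves the last claim. If the highest zone visited infinitely often were below $Q$, there would be infinitely many bad steps. Hence the run reaches zone $Q$. ∎

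The first paragraph of this proof also supplies the example promised in Section 3. If a clue is removed, a safe agent passes its lock with probability at most $2\delta$, although the safe door has margin $1/4$.

**Lemma 7.** Assume (M1) and (M2), with $b\ge8$ and $mb\ell\ge32H$. If the marks are independent and uniform, then $T\ge Qmb\ell/32$.

*Proof.* Order the $b$ slots with index $(i,j)$ by the time they are first sensed, breaking ties by branch. Call $(i,j)$ *fast* if the marked slot is among the first $\lfloor b/4\rfloor$ sensed.

Compare with the run in which none of these slots is marked and everything else is the same. That run is independent of the mark, and the two runs agree until the marked slot is sensed. So $(i,j)$ is fast with probability at most $1/4$.

By Markov's inequality, at least $Qm/2$ pairs are not fast with probability at least $1/2$. Since $3\delta<1/2$, some regular run has this property. Fix such a run.

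Stage $(i,j)$ ends at the first visit to the marked slot $(i,j)$. It begins at the first visit to clue $(i,j-1)$, or at the first entry to zone $i$ if $j=1$. In a regular run these stages occur one after another. By (M2), no slot with index $(i,j)$ is sensed before its stage begins.

If $(i,j)$ is not fast, then during its stage the agent is beyond the approach in at least $\lfloor b/4\rfloor+1$ branches. It can change branches only through hub $i$. So it crosses at least $\lfloor b/4\rfloor\ge b/8$ approaches and spends at least $b\ell/8$ steps in zone $i$. By Lemma 6,

$$T\ge\frac{Qm}2\cdot\frac{b\ell}8-QH\ge\frac{Qmb\ell}{32}.\qquad∎$$

### D.3. Proof of Theorem 3

We build three mazes. On a grid, a lock is a stretch of three columns in which the corridor is two cells wide, with the doors in the middle column. Using either door adds at most two moves.

**Step 1: a bound for every sensor.** Take one room with two straight branches, running left and right from a one-cell hub. Each branch ends at its last slot, so zone 1 is just the exit. Lemma 6 does not use hub $Q$ and still applies.

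Let $\ell=\lfloor H/8\rfloor$ and $m=\min\{d-1,\lfloor H/48\rfloor\}$. Pack the slots and locks without gaps, and alternate the marks between the two branches. This maze fits in a grid, and (M1) holds because $\ell+6m\le H/4$.

A regular run visits the marked slots in order, and consecutive ones are at least $2\ell$ moves apart. Lemma 6 gives

$$T\ge2\ell(m-1)-H\gtrsim H\min\{d,H\}.\tag{6}$$

This holds for every field of view. It also holds for $\psi\equiv\mathcal S$, where the blind-spot number is $1$.

**Step 2: part (a).** Take $Q=\lfloor1/(5\varepsilon)\rfloor$, $m=1$, $\ell=\lfloor H/8\rfloor$ and $b=\lfloor P/18\rfloor$. Each hub is one state. Each branch is a path consisting of the approach, one further state, the slot, and one last state. The sensor shows all non-slot states, and shows a slot only from the slot itself and its two neighbors.

Conditions (M1) and (M2) hold. In a sequence defining the blind-spot number, each term after the first senses a new slot within distance $H+1$ of $c$. Consecutive hubs are $\ell+4$ moves apart, so these slots belong to at most 17 rooms. The blind-spot number is thus at most $17b+1\le P$.

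For $C_0$ large, Lemma 7 applies and gives $T\gtrsim HP/\varepsilon$. By (6) we have $T\gtrsim H$, so Lemma 5 gives $T\gtrsim d^2/\min\{\eta,\varepsilon\}^2$. Finally, $Hd\le H\min\{d,H\}+d^2\lesssim T$. This proves (a).

**Step 3: part (b).** Let $u=2\rho+5$ and $Q=\lfloor1/(5\varepsilon)\rfloor$, and set

$$m=\min\Bigl\{1+\Bigl\lfloor\frac{d-2}Q\Bigr\rfloor,\Bigl\lfloor\frac H{200u}\Bigr\rfloor\Bigr\},\qquad\ell=\min\Bigl\{\frac{mu^2}{16},\frac H{64}\Bigr\},$$

$$p=\Bigl\lfloor\frac H{200mu}\Bigr\rfloor,\qquad q=\Bigl\lfloor\frac H{50u}\Bigr\rfloor.$$

By the choice of $c_0$ and $C_0$, we may assume that $H/u$ exceeds any given absolute constant. In particular $m,p\ge1$ and $q\ge8$.

*Branches.* A branch occupies a horizontal strip of $3m$ tiles of size $u\times u$. It runs along the middle row, and all other cells of the strip are walls.

The first $m$ tiles hold the approach, which we lengthen by rectangular detours of height $(u-3)/2$. Each detour uses four columns, including spacing, and adds $u-3\ge u/2$ cells. There is room for $\lfloor(mu-1)/4\rfloor\ge mu/8$ detours. Adding them until the length reaches $\ell$ gives an approach of length between $\ell$ and $H/32$.

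The next $2m-1$ tiles hold the slots and locks alternately, at their centers. The last tile holds plain corridor. A slot can be sensed only from its own tile, so (M2) holds.

*Rooms.* A room lies between an upper and a lower horizontal corridor. It has $p$ stacks side by side, each made of $q$ strips.

On the left of each stack, a vertical corridor descends from the upper corridor to the entrance of the last strip. On the right, another descends from the end of the first strip to the lower corridor. A column of walls separates neighboring stacks.

The lower corridor of one room is the upper corridor of the next. Each hub consists of one horizontal corridor and the vertical corridors attached to it. Its root is the left end of the horizontal corridor.

*Distances.* A route in (M1) uses at most $p(3mu+3)\le H/50$ horizontal moves and $qu+2\le H/50+2$ vertical moves. It then uses at most $H/32$ moves in the approach and $3mu\le3H/200$ in the rest of the branch. The total is below $H/4$, so (M1) holds.

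*Counting.* There are $b=pq\gtrsim H^2/(mu^2)$ branches per room. Hence

$$mb\ell\gtrsim\min\{mH^2,\,H^3/u^2\}.$$

In particular $mb\ell\ge32H$ when $H/u$ is large. Lemma 7 gives $T\gtrsim Q\min\{mH^2,H^3/u^2\}$.

If $m$ equals the first term in its definition, then $Qm\ge\max\{Q,d-2\}\gtrsim d+1/\varepsilon$. Otherwise $mH^2\gtrsim H^3/u\ge H^3/u^2$. Since $u\le7\rho$, in both cases

$$T\gtrsim\min\Bigl\{H^2\Bigl(d+\frac1\varepsilon\Bigr),\ \frac{H^3}{\rho^2\varepsilon}\Bigr\}.$$

As $d\le H$, (6) also gives $T\gtrsim Hd$. Adding the two bounds proves (b). ∎
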